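\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\dvert}{\mathbin{\|}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\bit}{\mathsf{bit}}
\newcommand{\cond}{\mathsf{cond}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Cheeger Inequality for $\Phi$-Divergences and the\\ Classification of Strong Data Processing Inequalities}
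\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheeger's inequality decides whether a Markov kernel contracts chi-squared divergence by looking only at sets. We prove such an inequality for every $\Phi$-divergence for which $\Phi''$ varies at most polynomially. This includes the KL, Hellinger, Jensen--Shannon, reverse KL and Jeffreys divergences. For every kernel and every input distribution, the gap between the contraction coefficient and $1$ is polynomially equivalent to the smallest gap obtained by quantizing the input and the output to one bit each. The constants depend only on $\Phi$. For a class containing all power divergences of positive order, the exponent is $2$, which is optimal. For divergences with $\Phi(0)<\infty$, we identify an explicit conductance that controls the gap from both sides. We use it to determine exactly when a strong data processing inequality in one divergence implies one in another, and which divergences contract along Langevin algorithms under a log-Sobolev inequality. We also prove that the Metropolis-adjusted Langevin algorithm contracts KL divergence at every step for smooth log-concave targets satisfying a log-Sobolev inequality.
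\end{abstract}

\section{Introduction}

A convergence guarantee for a sampling algorithm depends on how the error is measured. A broad family of error measures is given by the $\Phi$-divergences
\[
\sfD_\Phi(\mu\dvert\nu)\coloneqq\E_\nu\Big[\Phi\Big(\frac{\mathrm d\mu}{\mathrm d\nu}\Big)\Big],\qquad \mu\ll\nu,
\]
where $\Phi$ is convex and $\Phi(1)=0$. The progress made by one application of a Markov kernel $\bQ$ is measured by the \emph{contraction coefficient} and its \emph{gap},
\[
\varepsilon_\Phi(\bQ,\nu)\coloneqq\sup_{\mu\ll\nu\,:\,0<\sfD_\Phi(\mu\dvert\nu)<\infty}\frac{\sfD_\Phi(\mu\bQ\dvert\nu\bQ)}{\sfD_\Phi(\mu\dvert\nu)},
\qquad \gap_\Phi\coloneqq1-\varepsilon_\Phi(\bQ,\nu).
\]
The pair $(\bQ,\nu)$ satisfies a \emph{strong data processing inequality} (SDPI) if $\gap_\Phi>0$.

Mitra and Wibisono~\cite{MW24} bound these coefficients for the Unadjusted Langevin Algorithm (ULA) and the Proximal Sampler. They assume a separate $\Phi$-Sobolev inequality for each $\Phi$, and they use the Gaussian structure of the two chains. They ask which divergences are controlled by a single isoperimetric assumption, and what happens for other chains. Behind these questions lie two general ones. What isoperimetric property of a kernel is \emph{equivalent} to an SDPI in a given divergence? When does an SDPI in one divergence force an SDPI in another? We study both on arbitrary measurable spaces, without reversibility, for the following divergences.

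\begin{definition}\label{def:regular}
Let $m\ge2$. A function $\Phi\in C^2(0,\infty)$ with $\Phi''>0$ is \emph{$m$-regular} if
\begin{equation}\label{eq:regular}
\lambda^{-m}\le\frac{\Phi''(\lambda x)}{\Phi''(x)}\le\lambda^m\qquad\text{for all }x>0,\ \lambda\ge1.
\end{equation}
It has \emph{positive order} if in addition $x^{2-1/m}\Phi''(x)$ is nondecreasing. We call $\Phi$ \emph{regular} if it is $m$-regular for some $m$.
\end{definition}

We always normalize $\Phi(1)=\Phi'(1)=0$ and $\Phi''(1)=1$, which does not affect contraction coefficients. We set $\Phi(0)=\lim_{x\downarrow0}\Phi(x)\in(0,\infty]$.

The power divergences, with $\Phi''(x)=x^{p-2}$, are regular for all $p\in\R$, and have positive order for large $m$ when $p>0$. They include chi-squared ($p=2$), KL ($p=1$), squared Hellinger ($p=\frac12$), reverse KL ($p=0$) and reverse chi-squared ($p=-1$). The Jensen--Shannon, Le Cam and Jeffreys divergences are also regular. The usual hypothesis in the theory of $\Phi$-Sobolev inequalities is that $1/\Phi''$ is concave~\cite{Cha04}. It makes $\Phi''$ nonincreasing and $x\Phi''(x)$ nondecreasing, so it implies positive order with $m=2$.

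\subsection{One-bit quantization}

Let $X\sim\nu$ and $Y\sim\bQ(X,\cdot)$, and write $\varepsilon_\Phi(X\to Y)$ for $\varepsilon_\Phi(\bQ,\nu)$. We assume throughout that some set has $\nu$-measure strictly between $0$ and $1$. A set $A$ of inputs and a set $B$ of outputs define a binary channel from $\one_A(X)$ to $\one_B(Y)$. The \emph{one-bit gap} is
\[
\bit_\Phi\coloneqq1-\sup_{A,B\,:\,0<\nu(A)<1}\varepsilon_\Phi\big(\one_A(X)\to\one_B(Y)\big).
\]
Our main result says that a failure to contract is always visible in one of these binary channels. We prove it in Section~\ref{sec:pf-bit}.

\begin{theorem}\label{thm:bit}
Let $\Phi$ be $m$-regular. There is $c>0$, depending only on $m$, such that for every kernel $\bQ$ and every input distribution $\nu$,
\[
c\,\bit_\Phi^5\le\gap_\Phi\le\bit_\Phi .
\]
If $\Phi$ has positive order, then
\[
c\,\bit_\Phi^2\le\gap_\Phi\le\bit_\Phi .
\]
\end{theorem}

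For no regular $\Phi$ can the exponent be smaller than $2$. Some regularity is necessary, since the theorem fails for total variation with every exponent. Both facts are shown in Appendix~\ref{app:cycle}.

The exponent costs nothing when the gap is of constant order, so the theorem determines convergence rates up to a constant factor. For a kernel $\bP$ with stationary distribution $\nu$, define the \emph{relaxation time}
\[
\tau_\Phi\coloneqq\inf\{k\ge1:\varepsilon_\Phi(\bP^k,\nu)\le\tfrac12\}.
\]
Then $\sfD_\Phi(\mu\bP^k\dvert\nu)\le2^{-\lfloor k/\tau_\Phi\rfloor}\sfD_\Phi(\mu\dvert\nu)$ for all $\mu\ll\nu$. Since $k\mapsto\varepsilon_\Phi(\bP^k,\nu)$ is submultiplicative, Theorem~\ref{thm:bit} applied to $\bP^k$ gives the following.

\begin{corollary}
Let $\Phi$ be $m$-regular, and let $\tau_\Phi^{\bit}$ be the least $k$ for which $(\bP^k,\nu)$ has one-bit gap at least $\frac12$. Then $\tau_\Phi^\bit\le\tau_\Phi\le C\tau_\Phi^\bit$, where $C$ depends only on $m$.
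\end{corollary}

\subsection{$\Phi$-conductance}

When $\Phi(0)<\infty$, the criterion has an explicit isoperimetric form. Define the increasing function
\[
S(x)\coloneqq\frac{\Phi(1+x)}{x},\qquad x>0 .
\]
An excess mass $z$ placed uniformly on a set of measure $s$ contributes $zS(z/s)$ to the divergence. If this mass is spread over a set of measure $t$, the smallest fraction of its contribution that can be lost is
\begin{equation}\label{eq:Delta}
\Delta_\Phi(s,t)\coloneqq\inf_{0<z\le1}\Big(1-\frac{S(z/t)}{S(z/s)}\Big),\qquad 0<s\le\tfrac12,\quad s\le t\le1 .
\end{equation}
We put $\Delta_\Phi(s,t)=0$ for $t<s$.

\begin{definition}\label{def:cond}
The \emph{$\Phi$-conductance} of $(\bQ,\nu)$ is
\[
\cond_\Phi\coloneqq\inf_{A,B\,:\,0<\nu(A)\le1/2}\Big\{\Pr(Y\notin B\mid X\in A)+\Delta_\Phi\big(\nu(A),\nu\bQ(B)\big)\Big\}.
\]
\end{definition}

The conductance is small when some set $A$ is sent almost entirely into a set $B$ that is not much larger. The divergence enters only through the meaning of ``not much larger''. Up to constants, $\Delta_\Phi(s,t)$ is $1-s/t$ for chi-squared, $1-\log t/\log s$ for KL, and $\sqrt t-\sqrt s$ for Hellinger; see Table~\ref{table} in Appendix~\ref{app:examples}. We prove the next theorem in Section~\ref{sec:pf-cond}.

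\begin{theorem}\label{thm:cond}
Let $\Phi$ be $m$-regular with $\Phi(0)<\infty$. There are $c,C>0$, depending only on $m$, such that for every $(\bQ,\nu)$,
\[
\frac{c}{1+\Phi(0)}\,\cond_\Phi^4\le\gap_\Phi\le C\,\cond_\Phi .
\]
If $\Phi$ has positive order, then $\Phi(0)$ is automatically finite, and
\[
c\,\cond_\Phi^2\le\gap_\Phi\le C\,\cond_\Phi .
\]
\end{theorem}

\subsection{Comparison of divergences}

Write $\Phi\Rightarrow\widetilde\Phi$ if every pair $(\bQ,\nu)$ that satisfies an SDPI in $\Phi$-divergence also satisfies one in $\widetilde\Phi$-divergence. This relation quantifies over all channels, but it reduces to a comparison of two explicit functions. We prove the next two results in Section~\ref{sec:compare}.

\begin{theorem}\label{thm:compare}
Let $\Phi$ and $\widetilde\Phi$ be regular and finite at $0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Phi\Rightarrow\widetilde\Phi$.
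\item[(b)] For every $\delta>0$ there is $\delta'>0$ such that $\gap_\Phi\ge\delta$ implies $\gap_{\widetilde\Phi}\ge\delta'$, for all $(\bQ,\nu)$.
\item[(c)] For every $\delta>0$ there is $\delta'>0$ such that $\Delta_\Phi(s,t)\ge\delta$ implies $\Delta_{\widetilde\Phi}(s,t)\ge\delta'$, for all $(s,t)$.
\end{enumerate}
In this case $\tau_{\widetilde\Phi}\le C\tau_\Phi$ for every Markov chain, where $C$ depends only on $\Phi$ and $\widetilde\Phi$.
\end{theorem}

\begin{corollary}\label{cor:explicit}
Let $\Phi$ be regular with $\Phi(0)<\infty$.
\begin{enumerate}
\item[(i)] $\chi^2\Rightarrow\Phi$ if and only if $\liminf_{x\to\infty}S(\lambda x)/S(x)>1$ for every $\lambda>1$.
\item[(ii)] $\KL\Rightarrow\Phi$ if and only if $\liminf_{x\to\infty}S(x^\lambda)/S(x)>1$ for every $\lambda>1$.
\item[(iii)] If $S$ is bounded, then $\Phi\Rightarrow\widetilde\Phi$ for every regular $\widetilde\Phi$ with $\widetilde\Phi(0)<\infty$.
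\end{enumerate}
\end{corollary}

For example, the Hellinger, Jensen--Shannon and Le Cam divergences satisfy an SDPI for exactly the same pairs $(\bQ,\nu)$, and this property is strictly stronger than an SDPI in KL divergence.

\subsection{Langevin algorithms}

Let $\nu\propto e^{-f}$ on $\R^d$, with $f\in C^2$. We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. We consider three chains with step size $\eta$.
\begin{itemize}
\item ULA moves from $x$ to $x-\eta\nabla f(x)+\zeta$, where $\zeta\sim\N(0,2\eta I)$.
\item The Metropolis-adjusted Langevin algorithm (MALA) uses this move as a Metropolis--Hastings proposal for $\nu$.
\item The Proximal Sampler draws $y\sim\N(x,\eta I)$, then draws its next state from the density proportional to $\exp(-f(\cdot)-\|\cdot-y\|^2/(2\eta))$.
\end{itemize}
A distribution $\pi$ satisfies a log-Sobolev inequality (LSI) with constant $\alpha$ if $2\alpha\KL(\mu\dvert\pi)\le\E_\mu\|\nabla\log(\mu/\pi)\|^2$ for all $\mu\ll\pi$.

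The following theorem identifies the divergences whose exponential contraction follows from that of KL divergence. The Gaussian target is already a complete test. The results of this subsection are proved in Section~\ref{sec:langevin}.

\begin{theorem}\label{thm:rates}
Let $\Phi$ be regular with $\Phi(0)<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\liminf_{x\to\infty}S(x^\lambda)/S(x)>1$ for \emph{some} $\lambda>1$.
\item[(b)] There is $C_\Phi$ such that $\tau_\Phi\le C_\Phi\tau_{\KL}$ for every Markov chain with a stationary distribution.
\item[(c)] $\tau_\Phi<\infty$ for ULA or for the Proximal Sampler with target $\N(0,I)$, in some dimension and for some $\eta\in(0,1)$.
\end{enumerate}
\end{theorem}

For ULA and the Proximal Sampler, KL contraction under an LSI is known~\cite{VW19,CCSW22,MW24}. We prove it for MALA by a separate short argument.

\begin{theorem}\label{thm:mala}
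Let $f$ be convex and $L$-smooth, and let $\nu\propto e^{-f}$ satisfy an LSI with constant $\alpha$. For $0<\eta<1/L$, the MALA kernel satisfies
\[
\gap_{\KL}\ge(1+\eta L)^{-d/2}\,\frac{\alpha\eta}{1+\alpha\eta}.
\]
\end{theorem}

\begin{corollary}\label{cor:langevin}
Let $\Phi$ satisfy the conditions of Theorem~\ref{thm:rates}. Consider ULA with $f$ $L$-smooth and $\eta<1/L$, or the Proximal Sampler, or MALA with $f$ convex and $L$-smooth and $\eta\le1/(2Ld)$. Suppose the stationary distribution $\pi$ of the chain satisfies an LSI with constant $\alpha\le1/\eta$. Then for every $\rho_0\ll\pi$, the law $\rho_k$ of the $k$-th iterate satisfies
\[
\sfD_\Phi(\rho_k\dvert\pi)\le2e^{-c_\Phi\alpha\eta k}\,\sfD_\Phi(\rho_0\dvert\pi),
\]
where $c_\Phi>0$ depends only on $\Phi$.
\end{corollary}

Theorem~\ref{thm:rates} also clarifies the scope of~\cite{MW24}, where contraction for strongly log-concave targets is stated for all twice-differentiable strictly convex $\Phi$. The convolution and log-concavity lemmas used there come from~\cite{Cha04}, which assumes that $1/\Phi''$ is concave. A restriction on $\Phi$ is indeed needed. For the Hellinger divergence $S$ is bounded, so the contraction coefficient for a Gaussian target equals $1$ after any number of steps.

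\subsection{Related work}

For chi-squared divergence, Theorems~\ref{thm:bit} and~\ref{thm:cond} are forms of Cheeger's inequality for Markov chains~\cite{LS88,SJ89}. The link between maximal correlation and one-bit functions goes back to Witsenhausen~\cite{Wit75}. Integration over level sets, which underlies our proof, comes from the classical proof of Cheeger's inequality.

For KL divergence, the closest earlier idea is due to Ahlswede and G\'acs~\cite{AG76}. They characterize the contraction coefficient of a finite channel exactly by the spreading of sets under all of its \emph{tensor powers}. Definition~\ref{def:cond} has the same two-set form, but uses only the original channel. Conductance and evolving-set methods bound mixing times in several distances~\cite{LS93,MP05,MT06}, and Houdr\'e~\cite{Hou01} gives isoperimetric bounds on log-Sobolev constants. Hermon and Peres~\cite{HP18} characterize the log-Sobolev constant by Dirichlet eigenvalues, and the worst-case $L^2$ and entropy mixing times of reversible chains by hitting times. These quantities differ from contraction coefficients. In particular, the log-Sobolev constant can be arbitrarily smaller than $\gap_\KL$~\cite{CCGP24}. Hypercontractivity is a sufficient condition for KL contraction; see~\cite{Sal26}.

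For general $\Phi$, the coefficient $\varepsilon_\Phi$ lies between the chi-squared and Dobrushin coefficients~\cite{CIR93,Rag16,PW17}. Reverse comparisons with chi-squared are known, with constants depending on the smallest atom of $\nu$~\cite{MZ15,GZB24}. Wang and Choi~\cite{WC24} classify divergences by their cutoff behavior. Ordentlich and Polyanskiy~\cite{OP22} show that two input points suffice when one also maximizes over $\nu$. Here $\nu$ is fixed, as it must be for the chains above. We are not aware of a published two-sided isoperimetric characterization of $\gap_\Phi$ for general $\Phi$, or of a classification like Theorem~\ref{thm:compare}.

For MALA on strongly log-concave targets, the worst-case dependence $Ld/\alpha$ is known to be sharp up to logarithms~\cite{LST20,LST21}. Liu and Tong~\cite{LT26} obtain a spectral gap from a uniform lower bound on the acceptance rate. Theorem~\ref{thm:mala} combines a pointwise acceptance bound with the channel viewpoint of~\cite{MW24}.

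\paragraph{Organization} Section~\ref{sec:prelim} collects elementary estimates. Section~\ref{sec:cheeger} proves the Cheeger inequalities, Section~\ref{sec:compare} compares divergences, and Section~\ref{sec:langevin} treats the Langevin algorithms. Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Phi$ is $m$-regular. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $m$, and $a\asymp b$ if this holds in both directions. We abbreviate $\kappa=\bit_\Phi$ and $\varphi=\cond_\Phi$. Taking $B=\emptyset$ shows that $\varphi\le1$.

\subsection{Regular functions and their properties}

For $x\ge0$, put
\[
\Psi(x)\coloneqq\Phi(1+x),\qquad \Lambda(x)\coloneqq x\Psi'(x)-\Psi(x)=\int_0^xr\Psi''(r)\D r .
\]
Then $S(x)=\Psi(x)/x$, $S'(x)=\Lambda(x)/x^2$ and $\Lambda(x)/x=\Psi'(x)-S(x)\le\Psi'(x)$. The functions $S$, $\Psi'$ and $\Lambda$ are strictly increasing, and $S(x)\sim x/2$ as $x\to0$. The next two lemmas are proved in Appendix~\ref{app:calculus}.

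\begin{lemma}\label{lem:growth}
For $x>0$ and $\lambda\ge1$,
\[
S(\lambda x)\le\lambda^{m+1}S(x),\quad \Psi'(x)\le(m+2)S(x),\quad x^2\Psi''(x)\le(m+2)\Lambda(x),\quad \frac{\Lambda(x)}{\Psi(x)}\gtrsim\frac1{1+x}.
\]
If $\Phi$ has positive order, then also $\Lambda(x)\le mx^2\Psi''(x)$ and $\Phi(0)\le m$.
\end{lemma}

For $G\in\{\Phi,\Psi\}$, the Bregman divergence is
\[
\sfd_G(x,y)\coloneqq\int_{x\wedge y}^{x\vee y}|x-r|\,G''(r)\D r .
\]
It equals $G(x)-G(y)-G'(y)(x-y)$ whenever that expression is defined.

\begin{lemma}\label{lem:bregman}
Let $G\in\{\Phi,\Psi\}$ and $x,y\ge0$.
\begin{enumerate}
\item[(i)] Projecting both $x$ and $y$ onto a closed interval does not increase $\sfd_G(x,y)$.
\item[(ii)] If $x\vee y\ge4(x\wedge y)$, then $\int_{x\wedge y}^{x\vee y}rG''(r)\D r\lesssim\sfd_G(x,y)$.
\item[(iii)] Let $F\ge0$ be finite, continuous and monotone between $x$ and $y$, with $|F'(r)|=rG''(r)$ and $r^2G''(r)\lesssim F(r)$ there. Then $\big(\sqrt{F(x)}-\sqrt{F(y)}\big)^2\lesssim\sfd_G(x,y)$.
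\end{enumerate}
\end{lemma}

If $\mu$ has density $h=h(X)$ with respect to $\nu$, then $\mu\bQ$ has density $g=\E[h\mid Y]$ with respect to $\nu\bQ$. When $\E\Phi(h)<\infty$, conditioning on $Y$ shows that the divergence lost in the channel is
\begin{equation}\label{eq:loss}
\E\Phi(h)-\E\Phi(g)=\E\,\sfd_\Phi(h,g).
\end{equation}
(On $\{g=0\}$ we have $h=0$ almost surely.) Replacing $g$ on the right by any other function of $Y$ can only increase that side.

\subsection{Properties of the conductance}

Since $xS'(x)/S(x)=\Lambda(x)/\Psi(x)$, for $s\le t$ we have
\begin{equation}\label{eq:elasticity}
\log\frac{S(z/s)}{S(z/t)}=\int_s^t\frac{\Lambda(z/r)}{\Psi(z/r)}\,\frac{\mathrm dr}{r}.
\end{equation}
By Lemma~\ref{lem:growth}, this is $\gtrsim\int_s^t(r+z)^{-1}\D r\ge(t-s)/2$. Together with the limit $z\to0$ in~\eqref{eq:Delta}, this gives
\begin{equation}\label{eq:Delta-bounds}
t-s\lesssim\Delta_\Phi(s,t)\le1-\frac st .
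\end{equation}

The next lemma contains the upper bounds in Theorems~\ref{thm:bit} and~\ref{thm:cond}.

\begin{lemma}\label{lem:easy}
We have $\gap_\Phi\le\kappa\lesssim\varphi$.
\end{lemma}

\begin{proof}
A distribution of the bit $\one_A(X)$ lifts to a two-valued density with the same divergence. Quantizing $Y$ can only reduce the output divergence. Hence $\gap_\Phi\le\kappa$.

Now fix $A$ and $B$ with $s=\nu(A)\in(0,\frac12]$, and fix $z\in(0,1]$. Put $t=\nu\bQ(B)$, $\ell=\Pr(Y\notin B\mid X\in A)$, and
\[
a=1-\frac z2,\qquad b=\frac zs,\qquad b'=\frac z{s\vee t}.
\]
The function $h=a+\frac b2\one_A(X)$ is a density, and it is at least $1+b/4$ on $A$. Therefore
\[
\E\Phi(h)\ge s\Psi(b/4)\gtrsim zS(b).
\]
By~\eqref{eq:loss}, the divergence that $h$ loses in the binary channel is at most $\E\,\sfd_\Phi\big(h,a+\frac{b'}2\one_B(Y)\big)$. Since $(1+r)/(a+r/2)\in[1,2]$ for $r\ge0$, regularity bounds this by a constant times
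\begin{align*}
\E\,\sfd_\Psi\big(b\one_A(X),b'\one_B(Y)\big)&=s\Psi(b)-z(1-\ell)\Psi'(b')+t\Lambda(b')\\
&\le z\big(S(b)-S(b')+\ell\Psi'(b')\big).
\end{align*}
The last step uses $tb'\le z$. As $\Psi'(b')\lesssim S(b)$, we conclude that $\kappa\lesssim\ell+1-S(b')/S(b)$. Take the infimum over $z$, $A$ and $B$.
\end{proof}

We also need the classical Cheeger argument, in a form that allows different functions at the input and the output.

\begin{lemma}\label{lem:poincare}
Let $U=U(X)$ and $V=V(Y)$ be square integrable, and let $a$ be a median of $U$. Then
\[
\varphi\|U-a\|_2\le3\|U-V\|_2,\qquad \varphi\|V-a\|_2\le4\|U-V\|_2 .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:Delta-bounds}, $\varphi\,\nu(A)\le\Pr(\one_A(X)\ne\one_B(Y))$ whenever $\nu(A)\le\frac12$. Suppose first that $U,V\ge0$ and $\Pr(U>0)\le\frac12$. Integrating this inequality over the sets $\{U^2>r\}$ and $\{V^2>r\}$ gives
\[
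\varphi\|U\|_2^2\le\E|U^2-V^2|\le\|U-V\|_2\big(2\|U\|_2+\|U-V\|_2\big).
\]
This yields $\varphi\|U\|_2\le3\|U-V\|_2$ if $\|U-V\|_2\le\|U\|_2$. Otherwise that bound is trivial. In general, apply it to $((U-a)_+,(V-a)_+)$ and to $((a-U)_+,(a-V)_+)$, and add the squares. The second inequality follows from the triangle inequality.
\end{proof}

\section{Contraction From Conductance}\label{sec:cheeger}

We assume $\varphi>0$ in this section, since otherwise both theorems follow from Lemma~\ref{lem:easy}.

\subsection{Proof outline}

We must bound $\E\Phi(h)$ by the loss~\eqref{eq:loss}. We treat the large, moderate and small values of $h$ separately. Moderate values are handled by Lemma~\ref{lem:poincare}.

For large values, we apply the definition of $\varphi$ to pairs of level sets and integrate. Two choices make this work for all $\Phi$ at once. First, the output threshold lies below the input threshold by a fixed relative amount, measured in the variable $\Psi'$. The probability of escape is then paid for directly by the Bregman divergence. Second, $\Psi'$ may be almost constant over arbitrarily many scales, and we cannot afford an error at each scale. We therefore test each level set at the largest height that leaves $\Psi'$ almost unchanged and keeps the mass at most $1$. Each such range then receives bounded total weight.

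Small values need further work only when $\Phi(0)$ is large or infinite. In that case we extract from $h$ one more binary channel, whose input density is very small outside a set $A$.

\subsection{Large values of the density}

\begin{proposition}\label{prop:tail}
Let $u=u(X)$ and $v=v(Y)$ be nonnegative, with $\Pr(u>0)\le\frac12$, $\E u\le1$ and $\E\Psi(v)\le\E\Psi(u)<\infty$. Then
\[
\varphi^4\,\E\Psi(u)\lesssim\E\,\sfd_\Psi(u,v).
\]
If $\Phi$ has positive order, the same holds with $\varphi^2$ in place of $\varphi^4$.
\end{proposition}

\begin{proof}
\emph{Step 1: one pair of sets.} Let $s=\nu(A)\in(0,\frac12]$, $t=\nu\bQ(B)$ and $0<x\le b\le1/s$. If $t>s$, then since $\Lambda$ is increasing,
\begin{align*}
S(b)-S(bs/t)=\int_{bs/t}^b\frac{\Lambda(q)}{q^2}\D q
&\le\Lambda(x)\frac{t-s}{bs}+\int_x^b\frac{\Lambda(q)-\Lambda(x)}{q^2}\D q\\
&\le\Lambda(x)\frac{t-s}{bs}+\Psi'(b)-\Psi'(x).
\end{align*}
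The last step holds because, by Fubini's theorem, the remaining integral equals $\int_x^b(1-q/b)\Psi''(q)\D q$. Also $t-s\le\Pr(X\notin A,Y\in B)$. Taking $z=bs$ in~\eqref{eq:Delta}, we obtain for every value of $t$
\begin{equation}\label{eq:onepair}
\varphi s\le\Pr(X\in A,Y\notin B)+s\,\frac{\Psi'(b)-\Psi'(x)}{S(b)}+\frac{\Lambda(x)}{bS(b)}\,\Pr(X\notin A,Y\in B).
\end{equation}

\emph{Step 2: integration over levels.} Fix $0<\epsilon\le\varphi/(4(m+2))$. For $r\ge0$, define $r^-\le r\le r^+\le\infty$ by
\[
\Psi'(r^-)=(1-\epsilon)\Psi'(r),\qquad r^+=\sup\{q\ge0:(1-\epsilon)\Psi'(q)\le\Psi'(r)\}.
\]
For $r>0$, let $s_r=\Pr(u>r)$, so that $s_r\le\min\{\frac12,\frac1r\}$. When $s_r>0$, apply~\eqref{eq:onepair} with
\[
A=\{u>r\},\qquad B=\{v>r^-\},\qquad x=r^-,\qquad b=b_r\coloneqq\min\{r^+,1/s_r\}\ge r .
\]
Put $\omega(r)=1/b_r$ if $s_r>0$, and $\omega(r)=0$ otherwise. Then
\begin{equation}\label{eq:omega}
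\omega(r)\le\min\Big\{\frac1r,\ \frac1{r^+}+s_r\Big\}.
\end{equation}
Since $\Psi'(r^-)\ge(1-\epsilon)^2\Psi'(b_r)$, Lemma~\ref{lem:growth} bounds the middle term of~\eqref{eq:onepair} by $2(m+2)\epsilon s_r\le\varphi s_r/2$. Multiplying by $\Psi'(r)$ and using $\Psi'(r)\le(m+2)S(b_r)$ gives
\[
\frac\varphi2s_r\Psi'(r)\le\Psi'(r)\Pr(u>r,\,v\le r^-)+(m+2)\Lambda(r^-)\omega(r)\Pr(u\le r,\,v>r^-).
\]
This also holds when $s_r=0$. On the first event we have $v<r<u$ and $\epsilon\Psi'(r)\le\Psi'(r)-\Psi'(v)$. Moreover $\int_v^u(\Psi'(r)-\Psi'(v))\D r=\sfd_\Psi(u,v)$. Integrating over $r>0$ therefore yields
\begin{equation}\label{eq:master}
\frac\varphi2\,\E\Psi(u)\le\frac1\epsilon\,\E\,\sfd_\Psi(u,v)+(m+2)\,\E R,\qquad R\coloneqq\int_{\{r\ge u,\ r^-<v\}}\Lambda(r^-)\omega(r)\D r .
\end{equation}

If $v=0$, then $R=0$. Let $v>0$. The condition $r^-<v$ implies $r\le v^+$. For $r\ge v$ we have $r^+\ge v^+$, and $\int_0^\infty s_r\D r=\E u\le1$. Hence~\eqref{eq:omega} gives
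\[
\int_v^{v^+}\omega(r)\D r\le\min\Big\{\log\frac{v^+}v,\ 2\Big\}\le4\Big(1-\frac v{v^+}\Big),
\]
also when $v^+=\infty$. Splitting the integral defining $R$ at $v$, we find
\begin{equation}\label{eq:R}
R\le\int_{u\wedge v}^v\frac{\Lambda(r)}r\D r+4\Lambda(v)\Big(1-\frac v{v^+}\Big).
\end{equation}

\emph{Step 3: general $\Phi$.} Use $\Lambda(r)/r\le\Psi'(r)$ below $\epsilon v$, and $\Lambda(r)\le\Lambda(v)$ above it. Since $\Psi(\epsilon v)\le\epsilon\Psi(v)$, we get
\[
R\le\epsilon\Psi(v)+\big(4+\log(1/\epsilon)\big)\Lambda(v).
\]
The variable $\sqrt{\Lambda(u)}$ has median $0$. By Lemma~\ref{lem:poincare}, and by Lemma~\ref{lem:bregman}(iii) with $F=\Lambda$,
\[
\E\Lambda(v)\lesssim\varphi^{-2}\,\E\,\sfd_\Psi(u,v).
\]
Take $\epsilon=\varphi/(4(m+2))$ in~\eqref{eq:master}. The term $(m+2)\epsilon\,\E\Psi(v)$ is at most $\frac\varphi4\E\Psi(u)$, and can be moved to the left. Since $4+\log(1/\epsilon)\lesssim1/\varphi$, the first claim follows.

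\emph{Step 4: positive order.} Now $\Lambda(r)\le mr^2\Psi''(r)$. For the second term of~\eqref{eq:R},
\[
\Lambda(v)\Big(1-\frac v{v^+}\Big)\le v\int_v^{v^+}\frac{\Lambda(r)}{r^2}\D r\le mv\int_v^{v^+}\Psi''(r)\D r\le2m\epsilon\,v\Psi'(v)\lesssim\epsilon\Psi(v).
\]
For the first term, suppose $u<v$. The part of $[u,v]$ where $r\le(1+\epsilon)u$ has length at most $\epsilon v$, and the integrand there is at most $\Psi'(v)$. On the remaining part $r\le2(r-u)/\epsilon$, so the integrand is at most $\frac{2m}\epsilon(r-u)\Psi''(r)$. Altogether,
\[
R\lesssim\epsilon\Psi(v)+\frac1\epsilon\sfd_\Psi(u,v).
\]
Insert this in~\eqref{eq:master} and take $\epsilon=c\varphi$, with $c$ small enough depending only on $m$. The term involving $\E\Psi(v)$ is again absorbed, and the second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}\label{sec:pf-cond}

The upper bound is Lemma~\ref{lem:easy}. For the lower bound, let $h$ be a density with $\E\Phi(h)<\infty$. Let $g=\E[h\mid Y]$, and let $\cE=\E\,\sfd_\Phi(h,g)$ be the loss. Put $j=2$ if $\Phi$ has positive order, and $j=4$ otherwise.

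The functions $u=(h-2)_+$ and $v=(g-2)_+$ satisfy the hypotheses of Proposition~\ref{prop:tail}, by the inequalities of Markov and Jensen. Regularity and Lemma~\ref{lem:bregman}(i) give $\sfd_\Psi(u,v)\lesssim\sfd_\Phi(h\vee2,g\vee2)\le\sfd_\Phi(h,g)$. Hence
\[
\E\Psi(u)\lesssim\varphi^{-j}\cE .
\]

Let $w$ and $w'$ be the projections of $h$ and $g$ onto $[\frac12,3]$. On this interval $\Phi''\asymp1$, so $(w-w')^2\lesssim\sfd_\Phi(h,g)$. Lemma~\ref{lem:poincare} gives $\Var(w)\lesssim\varphi^{-2}\cE$.

We next control the mean of $w$. If $\E w\ge1$, then
\[
\E w-1=\E(w-h)\le\E(\tfrac12-h)_+\le\E(1-w)_+\le\E|w-\E w|\le\sqrt{\Var(w)} .
\]
If $\E w<1$, then $(1-\E w)^2\le1-\E w\le\E(h-3)_+\lesssim\E\Psi(u)$, because $\Psi(x)\ge x\Psi(1)\gtrsim x$ for $x\ge1$. In both cases,
\begin{equation}\label{eq:M}
M\coloneqq\E(w-1)^2+\E\Psi(u)\lesssim\varphi^{-j}\cE .
\end{equation}

When $\frac14\le h\le3$ we have $\Phi(h)\lesssim(w-1)^2$. When $h\ge3$ we have $\Phi(h)\le\Psi(2u)\lesssim\Psi(u)$. Therefore
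\begin{equation}\label{eq:bulk}
\E\big[\Phi(h)\one_{\{h\ge1/4\}}\big]\lesssim M,\qquad \Pr(h<\tfrac14)\le4M .
\end{equation}
Since $\Phi\le\Phi(0)$ on $[0,\frac14]$, we obtain $\E\Phi(h)\lesssim(1+\Phi(0))\varphi^{-j}\cE$. In the case of positive order, $\Phi(0)\le m$. This proves both lower bounds. \qed

\subsection{Proof of Theorem~\ref{thm:bit}}\label{sec:pf-bit}

The upper bound is Lemma~\ref{lem:easy}. The lower bound for positive order follows from Theorem~\ref{thm:cond} and $\kappa\lesssim\varphi$. For general $\Phi$, assume $\kappa>0$ and keep the notation above, with $j=4$. The bounds~\eqref{eq:M} and~\eqref{eq:bulk} did not use finiteness of $\Phi(0)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E\big[\Phi(h)\one_{\{h<1/4\}}\big]\lesssim\kappa^{-1}\varphi^{-4}\cE .
\end{equation}

\emph{Step 1: reduction to the median.} Define the nonincreasing function
\[
F(x)=\int_{x\wedge1/4}^1r\Phi''(r)\D r .
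\]
On $[0,\frac14]$ we have $\Phi\le F\lesssim\Phi$, by Lemma~\ref{lem:bregman}(ii) with $y=1$. In particular, $F(h)$ and $F(g)$ are integrable. Integrating over $[r,2r]$ shows that $r^2\Phi''(r)\lesssim F(r)$ for $0<r\le\frac14$.

Let $a$ be a median of $h$. Then $F(a)<\infty$, and $\sqrt{F(a)}$ is a median of $\sqrt{F(h)}$. Lemma~\ref{lem:poincare} and parts (i) and (iii) of Lemma~\ref{lem:bregman} give
\begin{equation}\label{eq:F}
\E\big(\sqrt{F(h)}-\sqrt{F(a)}\big)^2+\E\big(\sqrt{F(g)}-\sqrt{F(a)}\big)^2\lesssim\varphi^{-2}\cE .
\end{equation}
So the left side of~\eqref{eq:goal} is $\lesssim F(a)\Pr(h<\frac14)+\varphi^{-2}\cE$. If $F(a)\le4F(\frac18)$, then $F(a)\lesssim1$, and~\eqref{eq:goal} follows from~\eqref{eq:M} and~\eqref{eq:bulk}.

Otherwise, choose $\gamma\in(a,\frac18)$ with $F(\gamma)=F(a)/4$. Then $F(a)\lesssim\Phi(\gamma)$, so it remains to show that $\kappa\Phi(\gamma)\lesssim\varphi^{-4}\cE$. Note that $M\ge\frac18$ in this case, since $\Pr(h<\frac14)\ge\frac12$.

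\emph{Step 2: the output set.} Let $B=\{g>\gamma\}$ and $t=\nu\bQ(B)$. On $B$ we have $\sqrt{F(a)}-\sqrt{F(g)}\ge\sqrt{F(\gamma)}$. Thus~\eqref{eq:F} gives
\begin{equation}\label{eq:t}
t\,\Phi(\gamma)\lesssim\varphi^{-2}\cE .
\end{equation}
For $x\ge\frac12$ and $y\le\gamma$,
\[
\sfd_\Phi(x,y)\ge\frac x2\int_\gamma^{1/4}\Phi''(r)\D r\gtrsim x\int_\gamma^1\Phi''(r)\D r=x|\Phi'(\gamma)|,
\]
where the middle step uses $\gamma<\frac18$ and regularity. Consequently,
\begin{equation}\label{eq:leak}
|\Phi'(\gamma)|\int_{1/2}^\infty\Pr(h>r,\,Y\notin B)\D r\lesssim\cE .
\end{equation}

\emph{Step 3: the input set.} For $r\ge\frac12$, let $p_r=\Pr(h>r)\le\frac12$. Since $\int_{1/2}^\infty p_r\D r\ge\frac12$, there is $N$ with $\int_{1/2}^Np_r\D r=\frac14$, and then $\E(h-N)_+\ge\frac14$. If $N\ge4$, this gives $\E\Psi(u)\ge S(N/2)/4$. If $N<4$, then $S(N)\lesssim1$. In either case $S(8N)\lesssim M$.

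The set $J=\{r\in[\frac12,N]:p_r\ge1/(8N)\}$ satisfies $\int_Jp_r\D r\ge\frac18$. By averaging in~\eqref{eq:leak}, there is $r\in J$ such that $A=\{h>r\}$, $s=\nu(A)$ and $\ell=\Pr(Y\notin B\mid X\in A)$ satisfy
\begin{equation}\label{eq:A}
\ell\,|\Phi'(\gamma)|\lesssim\cE,\qquad S(1/s)\lesssim M .
\end{equation}

\emph{Step 4: the binary channel.} Use the density $\gamma+(1-\gamma)\one_A/s$ as input to the channel $\one_A(X)\to\one_B(Y)$. Its divergence is at most $\Phi(\gamma)+S(1/s)$. Since $\Phi$ is nonnegative and convex, the output divergence is at least
\[
(1-t)\,\Phi\Big(\gamma+\frac{(1-\gamma)\ell}{1-t}\Big)\ge(1-t)\Phi(\gamma)-\ell\,|\Phi'(\gamma)| .
\]
(If $t=1$, the final lower bound is trivial.) The output divergence is at most $1-\kappa$ times the input divergence. Rearranging, and using~\eqref{eq:M},~\eqref{eq:t} and~\eqref{eq:A},
\[
\kappa\Phi(\gamma)\le t\Phi(\gamma)+\ell\,|\Phi'(\gamma)|+S(1/s)\lesssim\varphi^{-4}\cE .
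\]
This proves~\eqref{eq:goal}. Hence $\gap_\Phi\gtrsim\kappa\varphi^4\gtrsim\kappa^5$. \qed

\section{Comparison of Divergences}\label{sec:compare}

\subsection{Proof of Theorem~\ref{thm:compare}}

Assume (c), and suppose $\gap_\Phi\ge\delta$. By Theorem~\ref{thm:cond}, $\cond_\Phi\ge\delta/C$. So for each pair $(A,B)$, either the escape probability or $\Delta_\Phi$ is at least $\delta/(2C)$. By (c), $\cond_{\widetilde\Phi}$ is bounded below by a positive number that does not depend on the channel. Theorem~\ref{thm:cond} now gives (b). Clearly (b) implies (a). Applying (b) to $\bP^{\tau_\Phi}$ and using submultiplicativity gives the statement about relaxation times.

Suppose (c) fails. Then there are $\delta\in(0,1)$ and pairs $s_n<t_n$ with
\[
\Delta_\Phi(s_n,t_n)\ge\delta,\qquad \Delta_{\widetilde\Phi}(s_n,t_n)\to0 .
\]
By~\eqref{eq:Delta-bounds}, $\delta t_n\le t_n-s_n\to0$. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)^{m+1}(1-\delta)\le1-\delta/2$. Pass to a subsequence with $\sum_nt_n<\frac12$ and $\sum_{i>n}s_i\le\epsilon s_n$ for all $n$. Define a joint law on $\{0,1,2,\dots\}^2$ by
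\[
\Pr(X=n,Y=n)=s_n,\qquad \Pr(X=0,Y=n)=t_n-s_n\qquad(n\ge1),
\]
with the remaining mass at $(0,0)$. The sets $A=B=\{n\}$ show that $\cond_{\widetilde\Phi}=0$.

Now let $0<\nu(A)\le\frac12$. Then $0\notin A$, and $n=\min A$ satisfies $s_n\le\nu(A)\le(1+\epsilon)s_n$. If $n\notin B$, the escape probability is at least $\frac12$. If $n\in B$, then $\nu\bQ(B)\ge t_n$. In that case Lemma~\ref{lem:growth} gives, for all $z\in(0,1]$,
\[
\frac{S(z/\nu\bQ(B))}{S(z/\nu(A))}\le(1+\epsilon)^{m+1}\frac{S(z/t_n)}{S(z/s_n)}\le1-\frac\delta2 .
\]
Thus $\cond_\Phi\ge\delta/2$. By Theorem~\ref{thm:cond}, this channel has $\gap_\Phi>0$ and $\gap_{\widetilde\Phi}=0$, so (a) fails. \qed

\subsection{Proof of Corollary~\ref{cor:explicit}}

The function $S$ is continuous, strictly increasing, and asymptotic to $x/2$ at $0$. So for each $\lambda>1$,
\begin{equation}\label{eq:compact}
\inf_{0<x\le x_0}S(\lambda x)/S(x)>1\qquad\text{for every }x_0<\infty .
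\end{equation}

\begin{lemma}\label{lem:power}
Fix $\lambda>1$. Then $\inf\{\Delta_\Phi(s,t):0<s\le\frac12,\ t\ge s^{1/\lambda}\}>0$ if and only if $\liminf_{x\to\infty}S(x^\lambda)/S(x)>1$.
\end{lemma}

\begin{proof}
By monotonicity in $t$, we may take $t=s^{1/\lambda}$. Put $x=z/t$. For $z=1$ we have $z/s=x^\lambda$, which proves necessity. For any $z\le1$ we have $z/s=xt^{1-\lambda}\ge\max\{2^{1-1/\lambda}x,\ x^\lambda\}$. Sufficiency follows by using the second bound for large $x$, and the first bound with~\eqref{eq:compact} for the remaining $x$.
\end{proof}

We now check condition (c) of Theorem~\ref{thm:compare} in each case.

For (i), $\Delta_{\chi^2}(s,t)=1-s/t$. So (c) says that $\inf_{x>0}S(\lambda x)/S(x)>1$ for each $\lambda>1$. By~\eqref{eq:compact}, only large $x$ matters.

For (ii), $\Delta_\KL(s,t)\asymp1-\log t/\log s$ by Appendix~\ref{app:examples}. So (c) says that the infimum in Lemma~\ref{lem:power} is positive for each $\lambda>1$.

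For (iii), taking $z=1$ gives $\Delta_\Phi(s,t)\le1-S(1/t)/\sup S$. Thus $\Delta_\Phi(s,t)\ge\delta$ forces $t\ge t_\delta$ for some $t_\delta>0$. By~\eqref{eq:Delta-bounds}, $t-s\ge\delta t_\delta$, and this bounds $\Delta_{\widetilde\Phi}(s,t)$ from below. \qed

\section{Convergence Along Langevin Algorithms}\label{sec:langevin}

\subsection{Proof of Theorem~\ref{thm:rates}}

Assume (a). By Lemma~\ref{lem:power}, there is $\delta_0>0$ with $\Delta_\Phi(s,t)\ge\delta_0$ whenever $t\ge s^{1/\lambda}$. Consider any $(\bQ,\nu)$ with $\varepsilon_\KL(\bQ,\nu)\le1/(2\lambda)$. Let $s=\nu(A)\in(0,\frac12]$, $t=\nu\bQ(B)<s^{1/\lambda}$ and $\ell=\Pr(Y\notin B\mid X\in A)$. The law $\nu(\cdot\mid A)$ has KL divergence $\log(1/s)$ from $\nu$. Applying $\bQ$ and then quantizing by $B$ gives
\[
\frac1{2\lambda}\log\frac1s\ge\frac{1-\ell}\lambda\log\frac1s-H(\ell),
\]
where $H$ is the binary entropy. Since $\log(1/s)\ge\log2$, this forces $\ell\ge\ell_0$ for some $\ell_0>0$ depending only on $\lambda$.

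Hence $\cond_\Phi\ge\min\{\delta_0,\ell_0\}$. By Theorem~\ref{thm:cond}, $\gap_\Phi$ is at least a positive constant depending only on $\Phi$. We apply this to $\bQ=\bP^k$ with $k=\lceil\log_2(2\lambda)\rceil\tau_\KL$. Submultiplicativity gives (b).

For a standard Gaussian target, both chains have Gaussian stationary distributions, and they have $\tau_\KL<\infty$ by the bounds~\eqref{eq:known} below. So (b) implies (c).

Assume (c), and let $k=\tau_\Phi$. In stationarity, the standardized first coordinates of the chain at times $0$ and $k$ are jointly Gaussian. Their correlation $\rho\in(0,1)$ is $(1-\eta)^k$ for ULA and $(1+\eta)^{-k}$ for the Proximal Sampler. In these coordinates, take $A=\{x_1>r\}$ and $B=\{y_1>\rho r/2\}$, with measures $s$ and $t$. As $r\to\infty$, the escape probability tends to $0$, and $\log t/\log s\to\rho^2/4$. Put $\lambda=5/\rho^2$ and $x=1/t$. Then $1/s\le x^\lambda$ for large $r$, and $x$ takes all large values. By Lemma~\ref{lem:easy},
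\[
0<\cond_\Phi\le\liminf_{x\to\infty}\Big(1-\frac{S(x)}{S(x^\lambda)}\Big),
\]
which is (a). \qed

\subsection{Proof of Theorem~\ref{thm:mala}}

We use the following heat flow estimate; see the forward step in~\cite{CCSW22}, or~\cite{KO24}. If $\pi$ satisfies an LSI with constant $\alpha$, then
\begin{equation}\label{eq:heat}
\KL\big(\mu*\N(0,tI)\dvert\pi*\N(0,tI)\big)\le\frac{\KL(\mu\dvert\pi)}{1+\alpha t}.
\end{equation}

Write the proposal as $y=x-\eta p+\zeta$, where $p=\nabla f(x)$, and put $q=\nabla f(y)-p$. The logarithm of the Metropolis--Hastings ratio is
\[
f(x)-f(y)+\frac{\|\zeta\|^2-\|\eta(2p+q)-\zeta\|^2}{4\eta}.
\]
Convexity and $L$-smoothness give $f(x)-f(y)\ge\langle p+q,\eta p-\zeta\rangle+\|q\|^2/(2L)$; see~\cite[Theorem~2.1.5]{Nes04}. After this substitution every term containing $p$ cancels. The logarithm is therefore at least
\[
-\frac12\langle\zeta,q\rangle+\Big(\frac1{2L}-\frac\eta4\Big)\|q\|^2\ge-\frac12\|\zeta\|\|q\|+\frac{\|q\|^2}{4L}\ge-\frac L4\|\zeta\|^2 .
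\]
So the proposal is accepted with probability at least $e^{-L\|\zeta\|^2/4}$, whatever the current state. Multiplying by the density of $\zeta$ shows that the MALA kernel can be written as $\beta\mathbf G+(1-\beta)\mathbf R$, where $\mathbf R$ is a Markov kernel and
\[
\beta=(1+\eta L)^{-d/2},\qquad \mathbf G(x,\cdot)=\N\Big(x-\eta\nabla f(x),\ \frac{2\eta}{1+\eta L}I\Big).
\]

The map $x\mapsto x-\eta\nabla f(x)$ is $1$-Lipschitz, so the pushforward of $\nu$ under it satisfies an LSI with constant $\alpha$. Since $2\eta/(1+\eta L)\ge\eta$, data processing and~\eqref{eq:heat} give $\varepsilon_\KL(\mathbf G,\nu)\le1/(1+\alpha\eta)$. This does not require $\mathbf G$ to preserve $\nu$. By joint convexity of KL divergence and data processing for $\mathbf R$, the contraction coefficient of MALA is at most $\beta/(1+\alpha\eta)+1-\beta$. \qed

\subsection{Proof of Corollary~\ref{cor:langevin}}

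Under the stated assumptions, the KL cases of~\cite[Theorems~1 and~2]{MW24} (see also~\cite{VW19,CCSW22}) give
\begin{equation}\label{eq:known}
\varepsilon_\KL\le\Big(1+\frac{2\alpha\eta}{(1+\eta L)^2}\Big)^{-1}\ \text{ for ULA},\qquad \varepsilon_\KL\le(1+\alpha\eta)^{-2}\ \text{ for the Proximal Sampler}.
\end{equation}
For MALA, Theorem~\ref{thm:mala} applies with $(1+\eta L)^{-d/2}\ge e^{-1/4}$. In each case $\tau_\KL\le C/(\alpha\eta)$ for a universal constant $C$. The claim follows from Theorem~\ref{thm:rates}(b). \qed

\section{Discussion}\label{sec:discussion}

For regular divergences, strong data processing is decided by pairs of sets. When $\Phi(0)<\infty$, the divergence matters only through the function $\Delta_\Phi$, which specifies how far each set has to spread.

Three questions remain open. First, we have not determined the best exponent in Theorem~\ref{thm:bit} outside the class of positive order; it lies between $2$ and $5$. Second, Theorem~\ref{thm:bit} covers divergences with $\Phi(0)=\infty$, but the explicit classification in Theorem~\ref{thm:compare} does not. Third, hockey-stick divergences are not regular, and the total variation example in Appendix~\ref{app:cycle} shows that a theory covering all convex $\Phi$ would need more than one bit at each end of the channel.

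\appendix

\section{Examples of $\Phi$-conductances}\label{app:examples}

Suppose $\Lambda/\Psi\asymp\sigma$ for a nonincreasing function $\sigma$. By~\eqref{eq:elasticity}, the infimum in~\eqref{eq:Delta} is attained at $z=1$ up to constants, and
\[
\Delta_\Phi(s,t)\asymp\min\Big\{1,\ \int_s^t\sigma(1/r)\,\frac{\mathrm dr}r\Big\}.
\]
This gives Table~\ref{table}. For instance, for KL divergence $\Psi(x)=(1+x)\log(1+x)-x$ and $\Lambda(x)=x-\log(1+x)$, so we may take $\sigma(x)=1/\log(2+x)$. Since $s\le\frac12$,
\[
\Delta_\KL(s,t)\asymp\min\Big\{1,\ \log\frac{1+\log(1/s)}{1+\log(1/t)}\Big\}\asymp\frac{\log(t/s)}{1+\log(1/s)}\asymp1-\frac{\log t}{\log s}.
\]

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\textbf{Divergence} & $\Phi''(x)$ & $\sigma(x)$ & \textbf{Order of} $\Delta_\Phi(s,t)$\\ \hline
Power, $p>1$ & $x^{p-2}$ & $1$ & $1-s/t$\\
KL & $1/x$ & $1/\log(2+x)$ & $1-\log t/\log s$\\
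Power, $0<p<1$ & $x^{p-2}$ & $(1+x)^{p-1}$ & $t^{1-p}-s^{1-p}$\\
Jensen--Shannon & $2/(x(1+x))$ & $\log(2+x)/(1+x)$ & $(t-s)\log(2/t)$\\
Le Cam & $8/(1+x)^3$ & $1/(1+x)$ & $t-s$
\end{tabular}
\caption{The function $\Delta_\Phi$ in Definition~\ref{def:cond} for common divergences.}\label{table}
\end{table}

\section{Deferred Proofs From Section~\ref{sec:prelim}}\label{app:calculus}

\subsection{Proof of Lemma~\ref{lem:growth}}

Since $(1+\lambda x)/(1+x)\in[1,\lambda]$, the function $\Psi''$ also satisfies~\eqref{eq:regular}. Integrating gives $\Psi(\lambda x)\le\lambda^{m+2}\Psi(x)$ and $\Lambda(\lambda x)\le\lambda^{m+2}\Lambda(x)$. The first of these is the bound on $S(\lambda x)$. Differentiating them at $\lambda=1$ gives the next two bounds.

For $x\le1$, both $\Lambda(x)$ and $\Psi(x)$ are $\asymp x^2$. For $x\ge1$, we have $\Psi(x)/x\le\Psi'(x)\le\Psi'(1)+\Lambda(x)\lesssim\Lambda(x)$. This gives the fourth bound.

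If $\Phi$ has positive order, then $x^{2-1/m}\Psi''(x)$ is nondecreasing, being the product of $(x/(1+x))^{2-1/m}$ and $(1+x)^{2-1/m}\Phi''(1+x)$. Hence
\[
\Lambda(x)\le x^{2-1/m}\Psi''(x)\int_0^xr^{-1+1/m}\D r=mx^2\Psi''(x).
\]
In the same way, $\Phi(0)=\int_0^1r\Phi''(r)\D r\le m$. \qed

\subsection{Proof of Lemma~\ref{lem:bregman}}

For (i), if the two projections differ, the interval between them lies inside the interval between $x$ and $y$. On it, the factor $|x-r|$ can only decrease when $x$ is projected.

For (ii), we have $r\le2|x-r|$ outside $[x/2,2x]$. By regularity, the part of the integral inside $[x/2,2x]$ is at most a constant times the part over $[2x,4x]$ if $y>x$, or over $[x/4,x/2]$ if $y<x$. By assumption, that interval lies between $x$ and $y$.

For (iii), suppose first that $x\vee y\ge4(x\wedge y)$. Then $(\sqrt{F(x)}-\sqrt{F(y)})^2\le|F(x)-F(y)|$, and (ii) applies. Otherwise $G''\asymp G''(x)$ between $x$ and $y$, so $\sfd_G(x,y)\asymp G''(x)(x-y)^2$. On the same interval,
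\[
\big|(\sqrt F)'(r)\big|^2=\frac{r^2G''(r)^2}{4F(r)}\lesssim G''(x),
\]
and the claim follows from the mean value theorem. \qed

\section{Random Walk on the Cycle}\label{app:cycle}

\begin{proposition}
Let $n\ge4$, let $X$ be uniform on $\mathbb Z/n\mathbb Z$, and let $Y=X+\xi$, where $\xi$ is an independent fair bit. Then $\bit_\Phi\ge1/(2n)$ for every convex $\Phi$. On the other hand, $\gap_\Phi\le\sin^2(\pi/n)$ for every regular $\Phi$, and the gap for total variation is $0$.
\end{proposition}

\begin{proof}
Let $A$ be a nonempty proper subset. Some output has probability at least $1/(2n)$ both given $X\in A$ and given $X\notin A$. So the two rows of every quantized channel are at total variation distance at most $1-1/(2n)$. This distance bounds the contraction coefficient of every $\Phi$-divergence~\cite[Theorem~4.1]{CIR93}.

For regular $\Phi$, take the density $h(x)=1+\epsilon\cos(2\pi x/n)$. The channel multiplies the amplitude of the cosine by $\cos(\pi/n)$. Letting $\epsilon\to0$ gives $\varepsilon_\Phi\ge\cos^2(\pi/n)$.

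For total variation, take $\mu=\nu+(\delta_0-\delta_2)/n$. The inputs $0$ and $2$ have disjoint sets of outputs, so the distance is preserved.
\end{proof}

Since $\cond_\Phi\gtrsim\bit_\Phi$, the exponent $2$ is optimal in both Theorem~\ref{thm:bit} and Theorem~\ref{thm:cond}.

\end{document}
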